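# The Precision Cost of Unspecified Targets in Assortment Experiments with Fixed Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revenue of an assortment experiment depends only on how much of each product it sells. Its information also depends on which products appear together. We ask whether a given sales vector can be delivered in one way that is nearly best for every revenue comparison. Under multinomial logit demand with $N$ products and unrestricted assortments, the best possible guarantee is a variance factor of $(1+o(1))\log N/\log\log N$. An explicit lottery attains it without using demand parameters, prices, or targets, and knowledge of demand cannot improve the leading constant. Classical design theory gives the factor $N$, and the usual nested implementation of a sales plan can lose that much. With capacity $K$ and a display that is at most half full on average, the factor is $\Theta(\log K/\log\log K)$ for any larger catalog. When capacity may bind, the worst-case factor over large catalogs is exactly $1+\nu$, where $\nu$ bounds the attractions.

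## 1. Introduction

### 1.1. Overview of the problem

Consider 99 equally priced products, each as attractive as leaving without a purchase. One plan shows every customer a single random product. Another shows the whole catalog to a fraction $50/99$ of customers and nothing to the rest. Under multinomial logit (MNL) demand, the two plans have the same expected sales of every product. For estimating the revenue of the whole catalog, the first plan has one fiftieth of the variance of the second. For comparing two products, it has twice the variance.

Zuo and Qin (2025) minimize the variance of prespecified revenue comparisons under a budget on lost revenue. Their cost depends on an allocation only through its sales. Regrouping products while holding sales fixed is therefore free, and it also preserves expected inventory use. The example shows that the best grouping depends on the comparison.

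A seller often fixes sales for operational reasons and learns only later which comparisons matter. We ask how much precision is lost by choosing the grouping first. The benchmark knows both demand and the eventual comparison, and may use any allocation with the same sales.

### 1.2. Related Literature

Sales-based formulations of MNL revenue management recover a sales vector from nested assortments (Topaloglu 2013, Gallego et al. 2015). Li et al. (2026) show that the choice among revenue-optimal fluid solutions affects inventory regret when demand is known. We hold every product's sales fixed and study information. Our implementation repeats an offer until a customer buys nothing, as in Agrawal et al. (2019).

Designs that dominate all others in the Loewner order rarely exist (Pukelsheim 2006). The argument of Kiefer and Wolfowitz (1960) shows that a D-optimal design dominates up to the parameter dimension, here $N$. To our knowledge, this is the best earlier guarantee for arbitrary attractions.

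The closest MNL result is due to Lee and Oh (2026). They replace Fisher information by a larger matrix that depends only on average choice probabilities. With capacity $K$ and attractions at most $\nu$, where $\nu\ge1$, they bound the mismatch by $O(K\nu)$. Our proof of Theorem 3 removes the factor $K$ for a suitably chosen allocation. Yu et al. (2026) design assortments for nest identification, and Cheng et al. (2026) design them for testing one given pair of offers.

Several tools come from elsewhere. The Laplacian form of logit information is standard (Shah et al. 2016), and we compare Laplacians by rerouting edges, in the manner of Diaconis and Saloff-Coste (1993). Our sampling lemma follows from Anari et al. (2021), and its cardinality case goes back to Gabler (1981). Agrawal et al. (2012) show that independent inclusion is within a constant factor of every coupling for monotone submodular objectives. Proposition 1 shows that this fails for MNL information.

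### 1.3. Contributions

First, we determine *how closely one allocation can match all allocations with the same sales*. Theorem 1 gives the factor $\log N/\log\log N$ with its exact leading constant. The lower bound uses actual revenue comparisons and holds at arbitrarily small revenue budgets.

Second, we show *how the answer depends on display capacity*. With spare capacity, Theorem 2 replaces $N$ by $K$. With binding capacity, Theorem 3 shows that the loss can be linear in $N$, and it gives the exact large-catalog loss under bounded attractions.

Third, we derive *consequences for the revenue–precision frontier and for testing*. Up to these factors, optimizing over sales alone reaches the oracle frontier. The lotteries that do not use demand parameters are also nearly best for distinguishing two demand vectors at any distance.

## 2. Assortment Experiments with Fixed Sales

### 2.1. Choice Model and Design Criteria

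The *options* are the products $[N]=\{1,\dots,N\}$ and the outside option $0$. Product $i$ has revenue $r_i\in[0,1]$ and attraction $v_i=e^{\theta_i}$, and $v_0=1$. Write $v(A)=\sum_{i\in A}v_i$ and $S^+=S\cup\{0\}$. A customer offered $S$ selects $i\in S^+$ with probability $p_v(i\mid S)=v_i/v(S^+)$. Expected revenue is $R(S)=\sum_{i\in S}r_ip_v(i\mid S)$.

An *allocation* $q$ is a distribution on a feasible family $\mathcal S$ of assortments. Its sales and opportunity cost are
$$s_i(q)=\sum_Sq_S\,p_v(i\mid S),\qquad C(q)=\max_{S\in\mathcal S}R(S)-\sum_{i\in[N]}r_is_i(q).$$
Let $M(q)$ be its Fisher information about $\theta$ per customer. A *revenue contrast* $R(S)-R(S')$ with gradient $g$ has variance constant
$$\sup_z\frac{(g^\top z)^2}{z^\top M(q)z},\tag{1}$$
where $0/0=0$. For a finite set of target contrasts, let $V(q)$ be the largest variance constant. The oracle frontier of Zuo and Qin (2025) is $F(\eta)=\min\{V(q):C(q)\le\eta\}$.

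### 2.2. Lotteries and Exposures

A *lottery* $y$ is a distribution on $\mathcal S$ used as follows. The seller draws an assortment, offers it until a customer buys nothing, and then draws again. The *exposure* of product $i$ is $x_i=\sum_{S\ni i}y_S$, and we set $x_0=1$. A draw of $S$ lasts $v(S^+)$ customers on average, so the long-run allocation is
$$q^y_S=s_0\,y_S\,v(S^+),\qquad s_0=\Big(1+\sum_{i\in[N]}v_ix_i\Big)^{-1}.$$

For a set $A$ of options and $z\in\mathbb R^{N+1}$, define
$$Q_A(z)=\min_c\sum_{i\in A}v_i(z_i-c)^2=\sum_{\{i,j\}\subseteq A}\frac{v_iv_j}{v(A)}(z_i-z_j)^2,\qquad Q_y=\sum_Sy_SQ_{S^+}.\tag{2}$$
These forms do not change when a constant is added to $z$.

**Lemma 1 (Sales and exposures).** *The map $y\mapsto q^y$ is a bijection from lotteries to allocations. Two allocations have equal sales exactly when their lotteries have equal exposures. With $z_0=0$, we have $z^\top M(q^y)z=s_0Q_y(z)$.*

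*Proof.* The inverse map is $y_S\propto q_S/v(S^+)$. Substitution gives $s_i=s_0v_ix_i$, where $s_0=1-\sum_{i\in[N]}s_i$. The Fisher quadratic form of offer $S$ is the variance of $z$ at the chosen option, which is $Q_{S^+}(z)/v(S^+)$. ∎

For any allocation, $x_i$ is the fraction of nonbuyers who were shown product $i$. Exposures can thus be observed without fitting a model.

### 2.3. Universal Lotteries

Let $\mathcal Y(x)$ be the set of lotteries with exposures $x$. We consider only $x$ for which it is nonempty.

**Definition 1.** A lottery $y\in\mathcal Y(x)$ is *$\rho$-universal at $v$* if
$$M(q^{y'})\preceq\rho\,M(q^y)\qquad\text{for every }y'\in\mathcal Y(x).$$
Equivalently, $Q_{y'}\le\rho Q_y$ for all such $y'$. Let $\rho(\mathcal S,v,x)$ be the infimum of the factors that some lottery attains.

By (1), such a lottery has at most $\rho$ times the best variance available at those sales, for all contrasts at once. The matrix inequality also survives any smooth parameterization of $\theta$ by product features.

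Two lotteries are natural candidates. The *nested* lottery offers $\{i:x_i\ge t\}$ for $t$ uniform on $(0,1)$. The *independent* lottery includes each product $i$ independently with probability $x_i$.

**Proposition 1 (Standard lotteries).** *Let $\mathcal S=2^{[N]}$ and $v_i=\nu\ge1$ for all products. The nested lottery can lose a factor $(1+N\nu)/(1+\nu)$. The independent lottery can lose at least $\nu/2$, even when $N=2$.*

*Proof.* Take $x_i=1/N$, $z_0=0$, and $z_i=1$ for all products. The nested lottery has $Q_y(z)=\nu/(1+N\nu)$, while uniform singletons give $\nu/(1+\nu)$. For the second claim, take $x_1=x_2=1/\nu$ and $(z_0,z_1,z_2)=(0,1,-1)$. The independent lottery gives at most $4/\nu$, and the nested lottery gives $2$. ∎

## 3. The Sharp Factor for Unrestricted Assortments

Our lottery starts from a nested assortment and adds a random sample of less exposed products. Each product spreads most of its exposure evenly over a logarithmic range of thresholds.

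> **Algorithm 1 (Nested core with sampled additions).**
>
> **Input:** Exposures $x$ and a number $k\ge1$. Set $G=Ne^k$ and $\epsilon=k/(k+\log G)$.
>
> 1. With probability $1-\epsilon$, let $S=\varnothing$. Otherwise, draw $t$ uniformly from $(0,1)$ and let $S$ contain every product with $x_i\ge t$. In this case, also include each product with $t/G\le x_i<t$ independently with probability $x_i/(kt)$.
> 2. Let $m_i$ be the probability that step 1 includes $i$. Add each product $i\notin S$ independently with probability $(x_i-m_i)/(1-m_i)$.
>
> **Output:** The assortment $S$.

For $x_i>0$, integration gives $m_i=\epsilon x_i\{1+k^{-1}\log\min(G,1/x_i)\}\le x_i$. Also $m_i\le\epsilon<1$. The output therefore has exposures exactly $x$.

**Theorem 1 (Sharp universality factor).** *Let $\mathcal S=2^{[N]}$.*

*(A) For every $x$, $k\ge1$, and $b>1$, Algorithm 1 is $\rho$-universal at every $v$, with*
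$$\rho=\Big(2+\frac{\log N}{k}\Big)\Big(\frac{k+2b}{\log b}+1+\frac1k\Big).\tag{3}$$

*(B) Fix $\delta,\eta>0$. For all large $N$, there are attractions, revenues, and a sales vector of opportunity cost at most $\eta$ with the following property. For every allocation with these sales, some revenue contrast has variance at least $(1-\delta)\log N/\log\log N$ times the best variance at these sales.*

*Consequently,*
$$\sup_{v,x}\rho(2^{[N]},v,x)=(1+o(1))\frac{\log N}{\log\log N},$$
*and Algorithm 1 with $k=\log N/\log\log N$ attains this factor.*

*Proof.* See Appendix B. ∎

The lower bound comes from competition for a shared reference. A very attractive product is informative only beside a bundle of similar total attraction. A catalog of size $N$ can form bundles at about $\log N/\log\log N$ well-separated scales. A seller who knows the target devotes all sales of the bundled products to one scale, while any other seller must divide them.

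## 4. Capacity Constraints

Let $\mathcal S_K=\{S\subseteq[N]:|S|\le K\}$. The sum $\sum_{i\in[N]}x_i$ is the expected size of a drawn assortment.

### 4.1. Spare Capacity

When this expected size leaves room in the display, catalog size no longer matters.

**Theorem 2 (Universality with spare capacity).** *There is an absolute constant $c$ such that, for all $N\ge K\ge16$, all $v$, and all $x$ with $\sum_{i\in[N]}x_i\le K/2$,*
$$\rho(\mathcal S_K,v,x)\le c\,\frac{\log K}{\log\log K}.$$
*For every $N\ge K$, the supremum over these $(v,x)$ is at least $(1-o(1))\log K/\log\log K$ as $K\to\infty$.*

*Proof.* See Appendix C. ∎

The lottery in this theorem uses the attractions. It does not use prices or targets.

### 4.2. Binding Capacity

A full display may seldom have room for two attractive products together, and all pairs must share those occasions. Bounded attractions limit the resulting loss because the outside option is then an adequate reference. The upper bound holds for any matroid, including capacity limits combined with category quotas.

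**Theorem 3 (Exact factor under bounded attractions).**

*(A) Let $\mathcal S$ be the independent sets of a matroid. For each $x$, there is a lottery depending only on $(\mathcal S,x)$ that is $(1+\max_{i\in[N]}v_i)$-universal at every $v$.*

*(B) For $2\le K<N$ and $\nu>0$,*
$$\Big(\frac1{1+\nu}+\frac1{N-K}\Big)^{-1}\le\sup_{x,\ v\in(0,\nu]^N}\rho(\mathcal S_K,v,x)\le\min\{1+\nu,\,N\}.$$

*Proof.* See Appendix D. ∎

For fixed $K$ and $\nu$, the supremum tends to $1+\nu$ as $N$ grows. Under the common assumption $v_i\le1$, the limit is two. Without a bound on attractions, the supremum lies between $N-K$ and $N$. Theorem 2 therefore needs some condition on spare capacity.

## 5. Consequences for the Frontier and for Testing

The oracle program has a variable for each assortment. Universal lotteries reduce the choice to $N$ exposures.

**Corollary 1 (Frontier over sales plans).** *Suppose $y(x)$ is $\rho$-universal at $v$ for every feasible $x$. For every target set and every $\eta\ge0$,*
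$$F(\eta)\le\inf\{V(q^{y(x)}):C(q^{y(x)})\le\eta\}\le\rho F(\eta).$$

*Proof.* The first inequality holds by definition. For the second, use the exposures of an optimal allocation. Lemma 1 preserves its cost, and (1) bounds the variance. ∎

Variance constants describe small parameter changes. The lotteries in Theorems 1 and 3 are universal at all attraction vectors, which also gives a global statement. For another vector $v'$, let
$$B_S=\sum_{i\in S^+}\sqrt{p_v(i\mid S)\,p_{v'}(i\mid S)},\qquad h^2(q)=\sum_Sq_S(1-B_S).$$
Here $h^2(q)$ is the squared Hellinger distance per customer. When offers are drawn independently from $q$, testing $v$ against $v'$ at a fixed error level takes order $1/h^2(q)$ customers.

**Corollary 2 (Arbitrary alternatives).** *Form the allocations at $v$. If $y\in\mathcal Y(x)$ is $\rho$-universal at $v'$, then $h^2(q^{y'})\le2\rho\,h^2(q^y)$ for all $y'\in\mathcal Y(x)$.*

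*Proof.* Let $Q'$ be the form (2) with attractions $v'$, and set $z_i=\sqrt{v_i/v_i'}$. Expanding the square gives $Q'_{S^+}(z)=v(S^+)(1-B_S^2)$. Hence $\sum_Sq^y_S(1-B_S^2)=s_0Q'_y(z)$. Apply universality at $v'$ and the bounds $1-B_S\le1-B_S^2\le2(1-B_S)$. ∎

## 6. Conclusion

Under MNL demand, a seller can group products before knowing which comparisons will be requested. The worst-case loss is sublogarithmic when assortments are unrestricted or the display has spare room. When capacity binds, the loss is governed by the largest attraction and can be linear in the catalog size.

The constants in the proof of Theorem 2 are large, and we do not determine the transition between half-full and full displays. All results assume a correctly specified MNL model.

# Electronic Companion

We discard products with zero exposure. We usually fix $z$ and omit it from the notation.

## A. Information Inequalities

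The first expression in (2) shows that $Q_A$ is nondecreasing in $A$ and superadditive over disjoint sets. The second gives, for any competing lottery $y'\in\mathcal Y(x)$,
$$Q_{y'}=\sum_{\{i,j\}}w_{ij}(z_i-z_j)^2,\qquad w_{ij}=\mathbb E_{y'}\Big[\mathbf 1\{i,j\in S^+\}\frac{v_iv_j}{v(S^+)}\Big].$$

**Lemma EC.1 (Pair weights).** *Write $x(A)=\sum_{j\in A}x_j$. For $i\notin A$,*
$$\sum_{j\in A}w_{ij}\le\min\{x_i,x(A)\}\,\frac{v_i\,v(A)}{v_i+v(A)}.\tag{EC.1}$$
*In particular, $\sum_{j\ne i}w_{ij}\le x_iv_i$. Under capacity $K$, also $\sum_{i\ne j}w_{ij}/v_i\le Kx_j$.*

*Proof.* For a given offer, the sum over $j\in A$ vanishes unless $S^+$ contains $i$ and meets $A$. That event has probability at most $\min\{x_i,x(A)\}$. On it, the sum is at most $v_iu/(v_i+u)$, where $u=v(A\cap S^+)\le v(A)$. For the last claim, $j$ has at most $K$ partners in an offer, and each contributes $v_j/v(S^+)\le1$. ∎

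Call a random set with inclusion probabilities $\pi$ *dispersed* if its indicator vector has covariance at most $\operatorname{Diag}(\pi)$ in the Loewner order. Independent inclusion is dispersed.

**Lemma EC.2 (Information from sampled additions).** *Let $A$ be a nonempty set of options, and let $U$ be a dispersed random set of options outside $A$. Put*
$$W=v(A),\qquad \zeta_i=z_i-\frac1W\sum_{j\in A}v_jz_j,\qquad \bar v_i=\frac{v_iW}{v_i+W}.$$
*Then*
$$\mathbb EQ_{A\cup U}-Q_A\ge\min_c\Big\{Wc^2+\sum_{i\notin A}\pi_i\bar v_i(\zeta_i-c)^2\Big\}.\tag{EC.2}$$
*If $0\le\beta_i\le\alpha\pi_i\bar v_i$ and $\sum_i\beta_i\le\alpha'W$ for some $\alpha,\alpha'>0$, then*
$$\sum_{i\notin A}\beta_i\zeta_i^2\le(\alpha+\alpha')(\mathbb EQ_{A\cup U}-Q_A).\tag{EC.3}$$

*Proof.* Centering at the mean of $A$ gives
$$Q_{A\cup U}-Q_A=\min_c\Big\{Wc^2+\sum_{i\in U}v_i(\zeta_i-c)^2\Big\}.\tag{EC.4}$$
Let $c_*$ be the minimizer in (EC.2), and put $f_i=\bar v_i(\zeta_i-c_*)$ and $f(U)=\sum_{i\in U}f_i$. The first-order condition is $\mathbb Ef(U)=Wc_*$. Dispersion then gives $\mathbb Ef(U)^2\le W^2c_*^2+\sum_i\pi_if_i^2$.

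In (EC.4), use $v_i(\zeta_i-c)^2\ge2f_i(\zeta_i-c)-f_i^2/v_i$ and $Wc^2\ge2cf(U)-f(U)^2/W$. The terms in $c$ cancel. Since $1/\bar v_i=1/v_i+1/W$, the expectation of (EC.4) is at least
$$2\sum_i\pi_if_i\zeta_i-\sum_i\frac{\pi_if_i^2}{\bar v_i}-Wc_*^2=\sum_i\frac{\pi_if_i^2}{\bar v_i}+Wc_*^2.$$
This proves (EC.2). For (EC.3), multiply $\zeta_i^2\le(\alpha+\alpha')\{(\zeta_i-c_*)^2/\alpha+c_*^2/\alpha'\}$ by $\beta_i$ and sum. ∎

**Lemma EC.3 (Dispersed sampling).** *Every point of a matroid's independent-set polytope is the vector of inclusion probabilities of a dispersed random independent set.*

*Proof.* Let the rank be $d$. Add $d$ free elements and truncate to rank $d$. The original independent sets are exactly the restrictions of the new bases, so it suffices to treat a point $x$ of a base polytope.

If $x$ is in the relative interior, the maximum-entropy distribution with marginals $x$ has the form $\mathbb P(B)\propto\prod_{i\in B}\lambda_i$ with $\lambda>0$. Anari et al. (2021) prove that the basis generating polynomial $\sum_B\prod_{i\in B}u_i$ of any matroid is log-concave on the positive orthant. Hence $u\mapsto\log\mathbb E\prod_{i\in B}u_i$ is concave. Its Hessian at $u=\mathbf 1$ is $\operatorname{Cov}(\mathbf 1_B)-\operatorname{Diag}(x)$. Boundary points follow by compactness. ∎

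## B. Proof of Theorem 1

### B.1. Upper Bound

For $t\in(0,1)$, let $A_t=\{i:x_i\ge t\}$, which includes option $0$. Let $U_t$ be the sampled additions in step 1, so that $\pi_i=x_i/(kt)$ when $t/G\le x_i<t$. Put $J(t)=\mathbb EQ_{A_t\cup U_t}$. By monotonicity, the output lottery satisfies
$$Q_y\ge\epsilon\int_0^1J(t)\,dt.\tag{EC.5}$$
At each $t$, the symbols $W,\zeta_i,\bar v_i$ refer to Lemma EC.2 with $A=A_t$.

Fix a competitor $y'$ and label each pair so that $x_j\ge x_i$. Call the pair *near* if $x_j\le Gx_i$ and *far* otherwise.

**Near pairs.** Let $E_t$ be the set of near pairs with $t\le x_j<bt$. A given near pair belongs to $E_t$ exactly when $t\in(x_j/b,x_j]$. Thus
$$\sum_{\rm near}w_{ij}(z_i-z_j)^2=\frac1{\log b}\int_0^1\frac1t\sum_{E_t}w_{ij}(z_i-z_j)^2\,dt.\tag{EC.6}$$
Fix $t$ and use
$$(z_i-z_j)^2\le(k+2b)\Big\{\frac{\zeta_j^2}{b}+\frac{\zeta_i^2}{k+b}\Big\}.$$

An option $l\in A_t$ that occurs in $E_t$ has $x_l<bt$, so its pair weights total at most $btv_l$. After weighting by $w_{ij}/t$, the terms in braces that belong to options in $A_t$ sum to at most $\sum_{l\in A_t}v_l\zeta_l^2=Q_{A_t}$.

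Any other option $i$ that occurs in $E_t$ has $t/G\le x_i<t$. Put $\beta_i=t^{-1}\sum_{j:\{i,j\}\in E_t}w_{ij}$. Inequality (EC.1) gives $\beta_i\le x_i\bar v_i/t=k\pi_i\bar v_i$. The preceding bound on pair weights gives $\sum_i\beta_i\le bW$. By (EC.3), $\sum_i\beta_i\zeta_i^2\le(k+b)\{J(t)-Q_{A_t}\}$.

The integrand in (EC.6) is therefore at most $(k+2b)J(t)$.

**Far pairs.** Let $i$ be the less exposed member of some far pair, so that $Gx_i<1$. For $t\in(Nx_i,Gx_i]$, the set $A_t$ excludes $i$ and contains every $j$ with $x_j>Gx_i$. In an offer $S\ni i$, the pairs between $i$ and these $j$ contribute at most
$$Q_{(S^+\cap A_t)\cup\{i\}}\le Q_{A_t\cup\{i\}}=Q_{A_t}+\bar v_i\zeta_i^2,$$
by (2), monotonicity, and (EC.4). Such offers have probability $x_i$. Average over $t\in(Nx_i,Gx_i]$ with the probability measure $dt/(kt)$ and sum over $i$:
$$\sum_{\rm far}w_{ij}(z_i-z_j)^2\le\frac1k\int_0^1\sum_{i:\,t/G\le x_i<t/N}\frac{x_i}t\,\{Q_{A_t}+\bar v_i\zeta_i^2\}\,dt.$$
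The coefficients $x_i/t$ in the inner sum total at most one. Hence $\beta_i=x_i\bar v_i/t$ satisfies the conditions of (EC.3) with $\alpha=k$ and $\alpha'=1$. The integrand is at most $(k+1)J(t)$.

Adding the two bounds and using (EC.5), with $1/\epsilon=2+(\log N)/k$, proves (3). For $k=\log N/\log\log N$ and $b=k/\log k$, the two factors in (3) are $(1+o(1))\log\log N$ and $(1+o(1))k/\log\log N$. Their product is $(1+o(1))k$.

### B.2. Lower Bound

Fix integers $a\ge2$ and $n\ge1$ and a number $\tau\in(0,1]$. Put $b=2a^2n+1$ and $m=b^n$. Use the following products, and give any others zero revenue and zero exposure.

| Products | Attraction | Revenue | Exposure |
|---|---|---|---|
| One incumbent | $1$ | $1$ | $1$ |
| A set $\Lambda$ of $m$ light products | $1$ | $0$ | $\tau/m$ |
| Heavy products $h_l$, $l=1,\dots,n$ | $ab^l$ | $1/4$ | $\tau b^{-l}$ |

Offering the incumbent alone is optimal, so the opportunity cost tends to zero with $\tau$. The derivative of $R(\Lambda\cup\{h_l\})-R(\Lambda)$ in direction $z$ is a positive multiple of
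$$\gamma_l(z)=z_{h_l}-\frac1{m+1}\sum_{j\in\Lambda^+}z_j.$$
By (1) and Lemma 1, its variance under $y$ is $\sigma_l(y)=\sup_z\gamma_l(z)^2/Q_y(z)$ times a constant common to all $y\in\mathcal Y(x)$.

**A lottery for target $l$.** Partition $\Lambda$ into blocks of size $b^l$. Offer each block together with $h_l$ with probability $\tau/m$. For each $l'\ne l$, offer $h_{l'}$ with probability $\tau b^{-l'}$. Add the incumbent to each of these offers, and offer it alone with the remaining probability. This lottery $y^l$ has the required exposures.

For a block $A$, let $c_A$ be the minimizer in $Q_{A\cup\{h_l,0\}}$. Then $\gamma_l(z)$ is the average over blocks of
$$(z_{h_l}-c_A)-\frac{m\,b^{-l}}{m+1}\sum_{j\in A}(z_j-c_A)-\frac{z_0-c_A}{m+1}.$$
By Cauchy–Schwarz and $b^l\le m$, the square of this expression is at most
$$b^{-l}\Big\{\frac1a+\frac{m^2+b^l}{(m+1)^2}\Big\}Q_{A\cup\{h_l,0\}}\le b^{-l}\Big(1+\frac1a\Big)Q_{A\cup\{h_l,0\}}.$$
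The blocks have total probability $\tau b^{-l}$. Jensen's inequality gives $\sigma_l(y^l)\le(1+1/a)/\tau$.

**An arbitrary lottery.** Let $y\in\mathcal Y(x)$ have pair weights $w$. At the coordinate vector $e_{h_l}$, we have $\gamma_l=1$ and $Q_y=\sum_{j\ne h_l}w_{h_lj}$. By Lemma EC.1, all pairs involving a light product have total weight at most $\tau$. The pairs joining $h_l$ to the outside option, the incumbent, and $h_1,\dots,h_{l-1}$ have total weight at most
$$\tau b^{-l}\,(2+ab+\dots+ab^{l-1})\le\frac{a\tau}{b-1}.$$
Each of these latter pairs is counted at most twice in the sum over $l$, so
$$\sum_{l=1}^nQ_y(e_{h_l})\le\tau+\frac{2an\tau}{b-1}=\tau\Big(1+\frac1a\Big).$$
Some $l$ therefore has $\sigma_l(y)/\sigma_l(y^l)\ge n/(1+1/a)^2$.

For fixed $a$, the largest $n$ with $b^n+n+1\le N$ is $(1+o(1))\log N/\log\log N$. Choosing $a$ large and then $\tau$ small proves Part (B). ∎

## C. Proof of Theorem 2

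For the lower bound, build the instance of Appendix B.2 on $K$ of the products. Its exposures sum to at most three, and every subset of its exposed products is feasible.

For the upper bound, a *blueprint* is a finite measure $\mu$ on sets of at most $K+1$ options such that $\mu\{T:i\in T\}\le x_i$ for every option $i$. Its sets need not contain $0$, and its total mass may exceed one. Write $Q_\mu=\int Q_T\,d\mu(T)$. We first convert blueprints into lotteries and then construct two blueprints.

### C.1. Packing a Blueprint

**Lemma EC.4.** *Under the conditions of Theorem 2, every blueprint $\mu$ admits $y\in\mathcal Y(x)$ with $Q_y\ge Q_\mu/300$.*

*Proof.* Draw a Poisson process of sets with intensity $\mu/4$, and let $A$ be the set of products they cover. If $|A|>\lfloor K/2\rfloor$, replace $A$ by a uniform subset of that size. Then $m_i:=\mathbb P(i\in A)\le x_i/4$.

The numbers $(x_i-m_i)/(1-m_i)$ lie in $[0,x_i]$ and sum to at most $K/2$. They are therefore the inclusion probabilities of a random set of size at most $\lceil K/2\rceil$. Draw that set independently and offer its union with $A$. This defines $y\in\mathcal Y(x)$.

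Say that an element of a drawn set $T$ *survives* if it lies in $A^+$ and in no other drawn set. The surviving parts are disjoint. By superadditivity and (2), the form of the offer is at least the sum of $v_iv_j(z_i-z_j)^2/v(T)$ over drawn sets $T$ and their surviving pairs.

By the Mecke formula, we may compute the expectation of this sum by fixing $T$ and letting the other sets form an independent copy of the process. They cover $i$ or $j$ with probability at most $1/2$. By Markov's inequality, they cover more than $K$ products with probability at most $1/8$. Outside these events, at most $2K+1$ products are covered in all, and the pair survives with probability at least
$$\frac{\lfloor K/2\rfloor(\lfloor K/2\rfloor-1)}{(2K+1)\,2K}\ge\frac1{25}.$$
Thus $Q_y\ge\frac14\cdot\frac38\cdot\frac1{25}\,Q_\mu$. ∎

### C.2. A Blueprint of Pairs

Order all options, including $0$, by nonincreasing attraction. Give them consecutive intervals of lengths $x_i$, open on the left, that cover $(0,X]$. Let $z(a)$ and $v(a)$ be the values of the option at position $a$. The options with attraction at least $u$ occupy an interval $(0,Y(u)]$. Define
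$$D(Y)=\min_c\int_0^Y(z(a)-c)^2\,da,\qquad P=\int_0^\infty D(Y(u))\,du.$$

**Lemma EC.5.** *There is a blueprint $\mu_1$, not depending on $z$, with $P\le288\,Q_{\mu_1}$. Moreover, if symmetric numbers $e_{ij}\ge0$ satisfy $\sum_je_{ij}\le\lambda x_i$ for every $i$, then*
$$\sum_{\{i,j\}}e_{ij}\min(v_i,v_j)(z_i-z_j)^2\le2\lambda P.\tag{EC.7}$$

*Proof.* For (EC.7), write $\min(v_i,v_j)=\int_0^\infty\mathbf 1\{v_i,v_j\ge u\}\,du$. At each $u$, apply $(z_i-z_j)^2\le2(z_i-c)^2+2(z_j-c)^2$ with the minimizer $c$ in $D(Y(u))$.

To define $\mu_1$, take the measure $da\,da'/(3a')$ on $\{a'/4<a<a'\le X\}$, and map $(a,a')$ to the set of options at those positions. The two marginal densities sum to at most $(3/4+\log4)/3<1$, so this is a blueprint. Each such set has form at least $v(a')(z(a)-z(a'))^2/2$. Therefore
$$Q_{\mu_1}\ge\frac16\int_0^\infty\mathcal E(Y(u))\,du,\qquad\mathcal E(Y)=\iint_{a'/4<a<a'\le Y}(z(a)-z(a'))^2\,\frac{da\,da'}{a'}.$$

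It remains to show $D(Y)\le48\,\mathcal E(Y)$. For $r\ge0$, let $Z_r$ be the value of $z$ at an independent uniform point of $(2^{-r-1}Y,2^{-r}Y]$, and put $d_r=\mathbb E(Z_r-Z_{r+1})^2$. Restricting the integral to adjacent intervals gives $\mathcal E(Y)\ge(Y/8)\sum_r2^{-r}d_r$.

Take $c=\mathbb EZ_0$. Then $\mathbb E(Z_0-c)^2\le d_0$, and $\mathbb E(Z_r-c)^2\le\mathbb E(Z_r-Z_0)^2$ for $r\ge1$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E(Z_r-c)^2\le\Big(\sum_{s\le r}\sqrt{d_s}\Big)^2\le3\sum_{s\le r}(3/2)^{r-s}d_s.$$
Summing with weights $2^{-r-1}Y$ yields $D(Y)\le6Y\sum_s2^{-s}d_s\le48\,\mathcal E(Y)$. ∎

### C.3. Rerouting a Competing Lottery

Fix $b\ge2$ and put $n=1+\lceil\log K/\log b\rceil$. Let $\ell(i)=\lfloor\log_bv_i\rfloor$, $H_l=\{i:\ell(i)\ge l\}$, and $Y_l=Y(b^l)$. For nonempty $H_l$, put $k(l)=\lfloor\log_2Y_l\rfloor$. For each of the finitely many resulting values $k$, let $t_k=2^{k+1}$ and let $c_k$ be the average of $z$ on $I_k=(2^{k-1},2^k]$.

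The interval $I_{k(l)}$ occupies at least a quarter of $(0,Y_l]$, and $D$ is nondecreasing. These facts give, respectively,
$$\sum_{j\in H_l}x_j(z_j-c_{k(l)})^2\le5D(Y_l),\qquad\sum_lb^lD(Y_l)\le2P.\tag{EC.8}$$

Fix a competitor $y'$. For a pair with $j$ before $i$, define its *level* as $l=\min\{\ell(j),\ell(i)+n\}$. Note that $j\in H_l$. We use
$$(z_i-z_j)^2\le2(z_j-c_{k(l)})^2+2(z_i-c_{k(l)})^2.$$

**Terms inside $H_l$.** For any option $j\in H_l$, the level-$l$ pairs containing $j$ have total weight at most $b^{l+1}x_j$. If $\ell(j)=l$, this follows from $\sum_iw_{ij}\le x_jv_j$. If $\ell(j)>l$, every partner $i$ has $\ell(i)=l-n$ and hence $v_i\le b^l/K$, so the capacity bound in Lemma EC.1 applies. By (EC.8), the terms belonging to options in $H_l$ contribute at most $20bP$ over all levels.

**Terms outside $H_l$.** Call $i$ a *candidate* for $k$ if $k=k(l)$ for some $l$ with $\ell(i)<l\le\ell(i)+n$. Each option is a candidate for at most $n$ values of $k$, and candidates for $k$ lie to the right of $I_k$. Collecting the remaining terms gives
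$$Q_{y'}\le20bP+2\sum_k\sum_i\beta_{ik}(z_i-c_k)^2,\tag{EC.9}$$
where $\beta_{ik}$ is a sum of pair weights and vanishes unless $i$ is a candidate for $k$.

Put $p_{ik}=\min(1,x_i/t_k)$. The partners that contribute to $k$ lie in the largest $H_l$ with $k(l)=k$, whose total exposure is below $t_k$. Therefore
$$\beta_{ik}\le t_kp_{ik}v_i,\qquad\sum_i\frac{\beta_{ik}}{v_i}\le Kt_k,\qquad\sum_i\beta_{ik}\le2b\,v(2^k)\,t_k.\tag{EC.10}$$
The first two bounds follow from Lemma EC.1. For the third, sum the bound $b^{l+1}Y_l$ over the levels with $k(l)=k$, all of which have $b^l\le v(2^k)$.

**Shortening the candidate lists.** Form $L_k$ by taking candidates for $k$ in order until their $p_{ik}$ sum to at least $K$, or until none remain. Then $\sum_{i\in L_k}p_{ik}\le K+1$. For an omitted candidate $i$ and for $j\in L_k$, set
$$e^k_{ij}=\frac{\beta_{ik}}{v_i}\cdot\frac{p_{jk}}{\sum_{j'\in L_k}p_{j'k}}.$$
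By (EC.10), $\sum_je^k_{ij}\le x_i$ and $\sum_ie^k_{ij}\le t_kp_{jk}\le x_j$. Also $v_i\le v_j$ and
$$\beta_{ik}(z_i-c_k)^2\le2\sum_{j\in L_k}e^k_{ij}v_i\{(z_i-z_j)^2+(z_j-c_k)^2\}.$$
Sum over $i$ and $k$, and apply (EC.7) with $\lambda=n$. This gives
$$\sum_k\sum_i\beta_{ik}(z_i-c_k)^2\le4nP+2\sum_k\sum_{j\in L_k}\beta'_{jk}(z_j-c_k)^2,\tag{EC.11}$$
where $\beta'_{jk}=\beta_{jk}+\sum_ie^k_{ij}v_i\le2t_kp_{jk}v_j$ and $\sum_j\beta'_{jk}=\sum_i\beta_{ik}$.

### C.4. The Second Blueprint

By Lemma EC.3 and $n\ge2$, there is a dispersed set $U_k\subseteq L_k$ of size at most $K$ with inclusion probabilities $p_{jk}/n$. For $a\in I_k$, let $T_a$ consist of $U_k$ and the option at $a$. Define $\mu_2$ by integrating the law of $T_a$ against $da/2$ over the disjoint intervals $I_k$.

Option $j$ receives mass at most $x_j/2$ as the option at $a$. It receives at most $x_j/(8n)$ from each of at most $n$ lists. Hence $\mu_2$ is a blueprint. It depends on neither $y'$ nor $z$.

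Apply (EC.3) with $A$ equal to the single option at $a\in I_k$. Then $Q_A=0$ and $W\ge v(2^k)\ge v_j$ for $j\in L_k$, so $\bar v_j\ge v_j/2$. The coefficients $\beta'_{jk}/t_k$ satisfy the conditions with $\alpha=4n$ and $\alpha'=2b$. Thus
$$\sum_{j\in L_k}\beta'_{jk}(z_j-z(a))^2\le t_k(4n+2b)\,\mathbb EQ_{T_a}.$$
Average over $I_k$, which has length $t_k/4$, and use Jensen's inequality. Summing over $k$ gives
$$\sum_k\sum_{j\in L_k}\beta'_{jk}(z_j-c_k)^2\le8(4n+2b)\,Q_{\mu_2}.$$
Together with (EC.9), (EC.11), and Lemma EC.5, this yields
$$Q_{y'}\le288(20b+8n)\,Q_{\mu_1}+32(4n+2b)\,Q_{\mu_2}.$$
Lemma EC.4, applied to $(\mu_1+\mu_2)/2$, gives an $O(n+b)$-universal lottery. Taking $b=\max\{2,\sqrt{\log K}\}$ completes the proof. ∎

## D. Proof of Theorem 3

### D.1. Upper Bounds

Let $y$ be the dispersed lottery of Lemma EC.3, and let $\nu=\max_{i\in[N]}v_i$. Inequality (EC.2) with $A=\{0\}$ gives
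$$Q_y\ge\min_c\Big\{(z_0-c)^2+\sum_{i\in[N]}\frac{x_iv_i}{1+v_i}(z_i-c)^2\Big\}\ge\frac1{1+\nu}\min_c\sum_{i=0}^Nx_iv_i(z_i-c)^2.$$
The last minimum is at least $Q_{y'}$ for every $y'\in\mathcal Y(x)$, because $Q_{y'}$ minimizes over $c$ separately in each offer. This proves Part (A).

The bound $N$ in Part (B) is the classical one. On the exposed products, $M(q^y)$ is positive definite for every $y\in\mathcal Y(x)$. Choose $y$ to maximize its determinant. First-order optimality gives $\operatorname{tr}\{M(q^y)^{-1}M(q^{y'})\}\le N$, so $M(q^{y'})\preceq NM(q^y)$.

### D.2. Lower Bound

Put $n=N-K+1$ and $\tau=1/n$. Take $n$ *challengers* with attraction $\nu$, revenue one, and exposure $\tau$. The other $K-1$ products are *fillers* with attraction $\delta\le\nu$. One filler has exposure $1-\tau$, and the rest have exposure one. In any lottery with these exposures, an offer contains at most two challengers, and it contains two with probability at most $\tau$.

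For challengers $i\ne j$, the gradient of $R(\{i\})-R(\{j\})$ is proportional to $e_i-e_j$. Consider the lottery that offers $i$ and $j$ with the permanent fillers with probability $\tau$. It offers each other challenger with all fillers with probability $\tau$, and otherwise offers all fillers alone. It has the required exposures and satisfies
$$Q_{y'}(z)\ge\frac{\nu\tau}{2}(z_i-z_j)^2.$$
In particular, $Q_{y'}(e_i-e_j)\ge2\nu\tau$.

Now take any $y\in\mathcal Y(x)$. Put $\omega=1+(K-1)\delta$ and $\phi=\nu\omega/(\nu+\omega)$. Sum $Q_{S^+}(e_i-e_j)$ over all challenger pairs. An offer with one challenger contributes at most $(n-1)\phi$. An offer with two contributes at most
$$2\nu+2(n-2)\frac{\nu(\nu+\omega)}{2\nu+\omega}\le2\nu+2(n-2)\Big(\frac\nu2+\phi\Big)\le n\nu+2(n-1)\phi.$$
The expected number of challengers is $n\tau$, so the expected sum is at most $n(n-1)\tau\phi+n\nu\tau$. Some pair therefore satisfies
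$$Q_y(e_i-e_j)\le2\tau\Big(\phi+\frac{\nu}{n-1}\Big).$$
Comparing with the lottery built for that pair gives
$$\rho(\mathcal S_K,v,x)\ge\Big(\frac{\omega}{\nu+\omega}+\frac1{N-K}\Big)^{-1}.$$
Letting $\delta\downarrow0$ proves Part (B). ∎
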